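\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\De}{D^\star_{\epsilon}}
\newcommand{\DN}{D^\star_{\epsilon,N}}
\newcommand{\lame}{\lambda^\star_{\epsilon}}
\newcommand{\dvc}{d_{VC}}

\title{The empirical duality gap from a single separating hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chamon, Paternain, Calvo-Fullana, and Ribeiro bounded the difference between the value of a constrained statistical learning problem and that of its parameterized empirical dual. We give a short proof of their theorem. One separating hyperplane produces a finite mixture of models that is strictly feasible and nearly attains the dual value. Jensen's inequality carries this mixture to the original problem, and concentration carries it to the sample. No tightened problem, functional dual, or empirical multiplier is needed. We obtain the stated rate under the original assumptions, and the original explicit error term for all sufficiently large samples. An example shows that this explicit term cannot hold at every sample size.
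\end{abstract}

\section{Introduction}

Requirements such as fairness or safety enter a learning problem as bounds on expected losses. To solve the resulting program, one chooses a parametric model, estimates the expectations from data, and passes to the Lagrangian dual. The total change in optimal value is called the \emph{empirical duality gap}. The main theorem of Chamon et al.~\cite{source} bounds it by an approximation term plus a sampling term of order $\sqrt{\log(N)/N}$, where $N$ is the number of samples.

The proof in~\cite{source} obtains the first term from saddle points of two functional programs, the original one and a tightened copy. For the second term, it treats minimizers of the Lagrangian as minimizers of the objective alone, which is not valid in general. Later work, which also covers more general problems~\cite{pacc,nonconvex,equality,universal}, gives a sound route: compare the statistical and empirical dual functions at their respective maximizers. One must then control a random multiplier. This is done by assuming~\cite{nonconvex,equality} or proving~\cite{universal} that the sampled problem is strictly feasible and deducing that its multipliers exist and are bounded. The uniform convergence error ends up multiplied by their norm, a factor absent from the bound in~\cite{source}.

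In this work, one deterministic object replaces both the functional saddle points and the random multiplier. It is a finite mixture of models, and its construction is the only use of convex duality in the proof. The result is also sharper, since the amount by which the empirical dual can overshoot is bounded without reference to the complexity of the model.

The ingredients are known. The separation argument is that of the textbook proof of Slater's theorem~\cite[Sec.~5.3.2]{boyd}. Mixtures are standard solutions of Lagrangian games in learning~\cite{agarwal,cotter}, and strict feasibility is commonly used to absorb sampling errors in constraints~\cite{rigollet,oliveira}. Measuring the approximation error at the multiplier of the parameterized problem appears in~\cite{elenter}. Using uniform convergence of the Lagrangian only at the statistical multiplier appears, for pointwise constraints, in~\cite{everywhere}. Our contribution is to let the same mixture settle the harder half of both the approximation and the sampling estimates.

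We first construct the mixture and bound the \emph{parameterization gap} (Section~\ref{S:param}). We then reuse it for the \emph{empirical gap} (Section~\ref{S:emp}) and add the two estimates (Theorem~\ref{T:main}). We close with an example that explains the conditions on the sample size (Section~\ref{S:example}).

\section{Constrained statistical learning}

Let $(x,y)\in\R^d\times\R$ be a random pair and let $\calF$ be a convex set of functions from $\R^d$ to an interval $I\subseteq\R$. Given losses $\ell_0,\dots,\ell_m$, with $m\ge1$, write $R_i(\phi)=\E[\ell_i(\phi(x),y)]$. The problem of interest is
\begin{equation}\tag{P-CSL}\label{P:csl}
P^\star=\inf\bigl\{R_0(\phi) : \phi\in\calF,\ R_i(\phi)\le c_i \text{ for } i=1,\dots,m\bigr\},
\end{equation}
and its Lagrangian is
\[
\calL(\phi,\lambda)=R_0(\phi)+\sum_{i=1}^m\lambda_i\bigl(R_i(\phi)-c_i\bigr),\qquad\lambda\in\R^m_+.
\]

\begin{assumption}\label{A:losses}
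There are $B,L>0$ such that every $\ell_i(\cdot,y)$ is convex, $L$-Lipschitz, and $[0,B]$-valued on $I$.
\end{assumption}

This is assumption A.1 of~\cite{source}. We make the interval explicit because a bounded convex function on the whole line is constant. As usual, all functions and suprema below are taken to be measurable.

\section{The parameterization gap}\label{S:param}

Let $\calP=\{f_\theta:\theta\in\calH\}\subseteq\calF$ be a family of models indexed by $\calH\subseteq\R^p$. The remaining two hypotheses of~\cite{source} ask that this family approximate $\calF$ and contain a strictly feasible point.

\begin{definition}\label{D:eps}
Given $\epsilon>0$, we call $f$ an \emph{$\epsilon$-parameterization} of $\calF$ when every $\phi\in\calF$ satisfies $\E|f_\theta(x)-\phi(x)|\le\epsilon$ for some $\theta\in\calH$.
\end{definition}

\begin{assumption}\label{A:slater}
Some $\theta^\dagger\in\calH$ has margin $\xi:=\min_{1\le i\le m}\bigl[c_i-R_i(f_{\theta^\dagger})\bigr]>L\epsilon$.
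\end{assumption}

The parameterized dual value is
\begin{equation}\label{E:dual}
\De=\sup_{\lambda\in\R^m_+}\ \inf_{\theta\in\calH}\ \calL(f_\theta,\lambda).
\end{equation}
The inner infimum is upper semicontinuous in $\lambda$, nonnegative at $\lambda=0$, and at most $B-\xi\|\lambda\|_1$ (take $\theta=\theta^\dagger$). The supremum is therefore finite and attained. We let $\lame$ be any maximizer and set
\[
\kappa=1+\|\lame\|_1 .
\]

The multiplier $\lame$ certifies the value $\De$ from below, in the sense that
\begin{equation}\label{E:cert}
\calL(f_\theta,\lame)\ge\De\quad\text{for all }\theta\in\calH.
\end{equation}
A certificate from above is provided by a \emph{mixture}, that is, a finitely supported probability distribution $\mu$ on $\calH$. Its risks are $R_i(\mu)=\sum_\theta\mu(\theta)R_i(f_\theta)$.

\begin{lemma}\label{T:mix}
Under Assumptions~\ref{A:losses} and~\ref{A:slater}, for each $t\in(0,1]$ there is a mixture $\mu$ with
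\[
R_0(\mu)\le\De+2tB\qquad\text{and}\qquad R_i(\mu)\le c_i-t\xi,\quad i=1,\dots,m.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{X:mix}.
\end{proof}

Each certificate gives one side of the parameterization gap.

\begin{proposition}\label{T:param}
Let Assumptions~\ref{A:losses} and~\ref{A:slater} hold and let $f$ be an $\epsilon$-parameterization of $\calF$. Then
\[
0\le\De-P^\star\le\kappa L\epsilon.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{X:param}.
\end{proof}

\section{The empirical gap}\label{S:emp}

Draw independent copies $(x_n,y_n)$, $n=1,\dots,N$, of $(x,y)$. Define $\hat R_i$ and $\calL_N$ as $R_i$ and $\calL$, with sample means in place of expectations. The empirical dual value, possibly $+\infty$, is
\[
\DN=\sup_{\lambda\in\R^m_+}\ \inf_{\theta\in\calH}\ \calL_N(f_\theta,\lambda).
\]

Suppose that the VC dimension of $\calP$, meaning that of the subgraphs $\{(x,r):f_\theta(x)>r\}$, is at most a positive integer $\dvc$. For $\delta\in(0,1)$, put
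\begin{equation}\label{E:VN}
V_N=2B\sqrt{\frac1N\left[1+\log\frac{4(2N)^{\dvc}}{\delta}\right]},
\qquad
\tau_N=B\sqrt{\frac1{2N}\log\frac{m+2}{\delta}}.
\end{equation}
Here $V_N$ is the error term of~\cite{source}, and $\tau_N$ is the scale on which a single sample mean fluctuates.

From unconstrained learning theory, we need only the classical VC bound
\begin{equation}\label{E:vc}
\E\sup_{\theta\in\calH}\bigl[R_i(f_\theta)-\hat R_i(f_\theta)\bigr]\le V_N,\qquad i=0,\dots,m.
\end{equation}
An estimate of this kind is quoted in~\cite{source} and assumed in~\cite{nonconvex,equality}. For completeness, Appendix~\ref{X:vc} checks it under Assumption~\ref{A:losses} with these constants. It also covers the convention of~\cite{nonconvex}, in which the VC dimension refers to the thresholded losses.

The same two certificates now give the two sides of the empirical gap.

\begin{proposition}\label{T:emp}
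Let Assumptions~\ref{A:losses} and~\ref{A:slater} hold and let $\tau_N\le\xi$. With probability at least $1-\delta$,
\[
-\kappa(V_N+\tau_N)\le\DN-\De\le(1+2B/\xi)\,\tau_N.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{X:emp}.
\end{proof}

\section{The empirical duality gap}

Adding the two propositions yields~\cite[Theorem~1]{source}.

\begin{theorem}\label{T:main}
Let Assumptions~\ref{A:losses} and~\ref{A:slater} hold, let $f$ be an $\epsilon$-parameterization of $\calF$, and let $\lame$ be any maximizer in~\eqref{E:dual}. If $\tau_N\le\xi$, then with probability at least $1-\delta$,
\begin{equation}\label{E:main}
\bigl|\DN-P^\star\bigr|\le\bigl(1+\|\lame\|_1\bigr)L\epsilon+W_N,
\end{equation}
where
\[
W_N=\max\bigl\{(1+2B/\xi)\,\tau_N,\ \kappa(V_N+\tau_N-L\epsilon)\bigr\}=\mathcal O\bigl(\sqrt{\log(N)/N}\bigr).
\]
Moreover, for all sufficiently large $N$, with probability at least $1-\delta$,
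\begin{equation}\label{E:explicit}
\bigl|\DN-P^\star\bigr|\le\bigl(1+\|\lame\|_1\bigr)L\epsilon+V_N.
\end{equation}
It suffices that
\begin{equation}\label{E:threshold}
(1+2B/\xi)\,\tau_N\le V_N\le L\epsilon/2.
\end{equation}
\end{theorem}

\begin{proof}
By Propositions~\ref{T:param} and~\ref{T:emp}, with probability at least $1-\delta$,
\[
-\kappa(V_N+\tau_N)\le\DN-P^\star\le\kappa L\epsilon+(1+2B/\xi)\,\tau_N,
\]
which gives~\eqref{E:main}. Under~\eqref{E:threshold} we have $V_N+\tau_N\le L\epsilon<\xi$, so $\tau_N\le\xi$ and $W_N\le V_N$. Finally, \eqref{E:threshold} holds for all large $N$ because $V_N\to0$ and $\tau_N/V_N\to0$.
\end{proof}

Once $V_N+\tau_N\le L\epsilon$, the sampling term is $W_N=(1+2B/\xi)\tau_N$. It then involves neither $\log N$ nor $\dvc$, so~\eqref{E:main} is eventually stronger than~\eqref{E:explicit}.

The theorem in~\cite{source} describes its multiplier as the one achieving $\De$, and we have followed that description. It also uses the symbol $\lambda_p^\star$, which elsewhere in~\cite{source} denotes a multiplier of the tightened problem. Remark~\ref{R:p} covers that reading as well.

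\section{Example}\label{S:example}

No condition on $N$ is stated in~\cite{source}. The following instance shows that one is needed, so that~\eqref{E:explicit} cannot be proved for all $N$ by any method.

Fix $0<\epsilon\le1/8$. Let $x$ be uniform on $\{0,1\}$ and let $y=x$. Let $\phi_{u,v}$ equal $u$ for $x\le0$ and $v$ for $x>0$, and take
\[
\calF=\{\phi_{u,v}:0\le u\le1,\ 0\le v\le2\epsilon\},\qquad f_\theta=\phi_{\theta,2\epsilon},\quad\theta\in[0,1].
\]
This is an $\epsilon$-parameterization. Its subgraphs are nested, so $\dvc=1$. Take $m=1$, $c_1=\frac12+3\epsilon$, and, for $z\in I=[0,1]$,
\[
\ell_0(z,0)=1-z,\qquad\ell_0(z,1)=z,\qquad\ell_1(z,0)=8\epsilon z,\qquad\ell_1(z,1)=1+z.
\]
Then $R_0(\phi_{u,v})=(1-u+v)/2$ and $R_1(\phi_{u,v})=(1+8\epsilon u+v)/2$. Both assumptions hold with $L=1$, $B=2$, $\theta^\dagger=0$, and $\xi=2\epsilon$.

The solution of~\eqref{P:csl} is $(u,v)=(\frac34,0)$, with $P^\star=\frac18$. Since
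\[
\calL(f_\theta,\lambda)=\tfrac14+\epsilon+\bigl(\theta-\tfrac12\bigr)\bigl(4\epsilon\lambda-\tfrac12\bigr),
\]
we have $\lame=1/(8\epsilon)\ge1$ and $\De=\frac14+\epsilon=P^\star+\kappa L\epsilon$. The parameterization gap thus uses up the whole first term of~\eqref{E:explicit}.

Let $q$ be the fraction of samples with $x_n=1$. For every $\theta$,
\[
\calL_N(f_\theta,\lame)=\De+\bigl(\lame-\tfrac34+2\epsilon\bigr)\bigl(q-\tfrac12\bigr),
\]
and the coefficient of $q-\frac12$ is at least $\lame/4=B/(32\xi)$. The variable $S=N(2q-1)$ is a sum of $N$ independent signs, so $\E S^2=N$ and $\E S^4\le3N^2$. The Paley--Zygmund inequality gives $\Pr[S^2\ge N/4]\ge(3/4)^2(\E S^2)^2/\E S^4\ge3/16$. By symmetry, $q-\frac12\ge1/(4\sqrt N)$ with probability at least $3/32$. On this event,
\begin{equation}\label{E:lower}
\DN-P^\star\ge\kappa L\epsilon+\frac{B}{128\,\xi\sqrt N}.
\end{equation}

Now set $\delta=1/20<3/32$, so that $V_N=4\sqrt{\log(160eN)/N}$. There are three consequences.
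\begin{enumerate}
\item By~\eqref{E:lower}, the factor $B/\xi$ in $W_N$ is necessary up to a constant.
\item The bound~\eqref{E:explicit} fails whenever $\log(160eN)<(B/(512\xi))^2$, and so does~\cite[Proposition~2]{source}. It can therefore require a sample size exponential in $(B/\xi)^2$. This matches the first inequality in~\eqref{E:threshold} up to a constant in the exponent.
\item If $N<(B/(12\xi))^2$, then on the same event $\hat R_1(f_\theta)\ge q>c_1$ for all $\theta$, so $\DN=+\infty$. Hence the condition $\tau_N\le\xi$ is needed, up to a constant, for any finite bound.
\end{enumerate}

\section{Conclusion}

The empirical duality gap is controlled by one multiplier and one mixture, both fixed before the data are drawn. Applied to the functional problem, they bound the parameterization gap. Applied to the sample, they bound the empirical gap. This proves the main theorem of~\cite{source} at its stated rate, and with its explicit error term beyond a sample size threshold that cannot be removed.

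\appendix

\section{Proof of Lemma~\ref{T:mix}}\label{X:mix}

As $\nu$ ranges over all mixtures, the vectors
\[
k(\nu)=\bigl(R_0(\nu)-\De-tB,\ R_1(\nu)-c_1,\ \dots,\ R_m(\nu)-c_m\bigr)
\]
form a convex subset of $\R^{m+1}$. Suppose that it misses the open negative orthant. A separating hyperplane then gives a nonzero $w=(w_0,\dots,w_m)\ge0$ with $w\cdot k(\nu)\ge0$ for all $\nu$. The point mass at $\theta^\dagger$ rules out $w_0=0$, so we may rescale $w$ to $(1,\lambda)$. Taking point masses for $\nu$ gives $\calL(f_\theta,\lambda)\ge\De+tB$ for all $\theta$, which contradicts~\eqref{E:dual}.

Hence some $\nu$ has $R_0(\nu)<\De+tB$ and $R_i(\nu)<c_i$ for $i\ge1$. Let $\mu$ give weight $1-t$ to $\nu$ and weight $t$ to $\theta^\dagger$. Then $R_0(\mu)\le R_0(\nu)+tB$ and $R_i(\mu)\le c_i-t\xi$ for $i\ge1$. \qed

\section{Proof of Proposition~\ref{T:param}}\label{X:param}

Take $\mu$ from Lemma~\ref{T:mix}. The function $\bar\phi=\sum_\theta\mu(\theta)f_\theta$ lies in $\calF$, and $R_i(\bar\phi)\le R_i(\mu)$ for all $i$ by Jensen's inequality. So $\bar\phi$ is feasible and $P^\star\le\De+2tB$. Letting $t\to0$ gives the lower bound.

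For the upper bound, take any feasible $\phi$ and its approximation $f_\theta$ from Definition~\ref{D:eps}. The Lipschitz property gives $R_i(f_\theta)\le R_i(\phi)+L\epsilon$ for all $i$. By~\eqref{E:cert},
\begin{equation}\label{E:chain}
\De\le\calL(f_\theta,\lame)\le\calL(\phi,\lame)+\kappa L\epsilon\le R_0(\phi)+\kappa L\epsilon.
\end{equation}
Now take the infimum over feasible $\phi$. \qed

\begin{remark}\label{R:p}
Let $\lambda_p^\star$ be an optimal multiplier of~\eqref{P:csl} with the levels $c_i$ replaced by $c_i-L\epsilon$. Equivalently, it maximizes $h(\lambda)=\inf_{\phi\in\calF}\calL(\phi,\lambda)+(1+\|\lambda\|_1)L\epsilon$. The first two inequalities in~\eqref{E:chain} do not use feasibility, so
\[
\De\le h(\lame)\le h(\lambda_p^\star)\le P^\star+(1+\|\lambda_p^\star\|_1)L\epsilon.
\]
With Proposition~\ref{T:emp}, this gives~\eqref{E:explicit} with $\lambda_p^\star$ in place of $\lame$ as soon as~\eqref{E:threshold} holds and $\kappa(V_N+\tau_N)\le L\epsilon$. Both conditions hold for all large $N$.
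\end{remark}

\section{Proof of Proposition~\ref{T:emp}}\label{X:emp}

Take $\mu$ from Lemma~\ref{T:mix} with $t=\tau_N/\xi$. This mixture does not depend on the sample. Set
\[
Z=\frac1\kappa\,\sup_{\theta\in\calH}\bigl[\calL(f_\theta,\lame)-\calL_N(f_\theta,\lame)\bigr].
\]
The bracket divided by $\kappa$ is a fixed convex combination of the differences $R_i(f_\theta)-\hat R_i(f_\theta)$, so $\E Z\le V_N$ by~\eqref{E:vc}.

Changing one sample changes each of the $m+2$ variables $Z,\hat R_0(\mu),\dots,\hat R_m(\mu)$ by at most $B/N$. McDiarmid's inequality~\cite{mcdiarmid} states that such a function of $N$ independent samples exceeds its mean by more than $\tau$ with probability at most $\exp(-2N\tau^2/B^2)$. At $\tau=\tau_N$ this is $\delta/(m+2)$. Thus, with probability at least $1-\delta$,
\[
Z\le V_N+\tau_N,\qquad\hat R_0(\mu)\le\De+(1+2B/\xi)\,\tau_N,\qquad\hat R_i(\mu)\le c_i\quad(i\ge1).
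\]
On this event, every $\lambda\in\R^m_+$ satisfies
\[
\inf_\theta\calL_N(f_\theta,\lambda)\le\sum_\theta\mu(\theta)\,\calL_N(f_\theta,\lambda)\le\hat R_0(\mu),
\]
which proves the upper bound. The lower bound follows from~\eqref{E:cert}, since
\[
\DN\ge\inf_\theta\calL_N(f_\theta,\lame)\ge\De-\kappa Z.
\]
This completes the proof. \qed

\section{Proof of the VC bound~\eqref{E:vc}}\label{X:vc}

We use two textbook facts. If a class of sets has at most $M$ distinct traces on any $N$ points, then the expected largest absolute difference between their probabilities and their frequencies in $N$ independent samples is at most $2\sqrt{\log(2M)/N}$~\cite[Theorem~3.1]{devroye}. A class of VC dimension at most $\dvc$ has at most $\sum_{j\le\dvc}\binom nj\le2n^{\dvc}$ traces on $n$ points~\cite{sauer}.

Fix $i$ and a level $s$, and let $A_\theta=\{(x,y):\ell_i(f_\theta(x),y)\le s\}$. Given $N$ points $(x_n,y_n)$, choose one $\theta$ for each trace of these sets. By convexity, $\{z\in I:\ell_i(z,y_n)\le s\}$ is an interval. So there are reals $a_n\le b_n$ such that, for the finitely many chosen $\theta$,
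\[
(x_n,y_n)\in A_\theta\iff a_n<f_\theta(x_n)\le b_n.
\]
The trace of $A_\theta$ is therefore determined by the trace of the subgraph of $f_\theta$ on the $2N$ points $(x_n,a_n)$, $(x_n,b_n)$. Hence we may take $M=2(2N)^{\dvc}$. If $\dvc$ instead bounds the VC dimension of the thresholded losses, as in~\cite{nonconvex}, this value of $M$ is valid directly.

Finally, write $\ell_i=\int_0^B\bigl(1-\mathbf 1\{\ell_i\le s\}\bigr)\,ds$ and apply the first fact at each level $s$. The left side of~\eqref{E:vc} is then at most $2B\sqrt{\log(4(2N)^{\dvc})/N}\le V_N$. \qed

\begin{thebibliography}{99}

\bibitem{source}
L.~F.~O. Chamon, S.~Paternain, M.~Calvo-Fullana, and A.~Ribeiro, ``The empirical duality gap of constrained statistical learning,'' in \emph{ICASSP}, 2020. arXiv:2002.05183.

\bibitem{pacc}
L.~F.~O. Chamon and A.~Ribeiro, ``Probably approximately correct constrained learning,'' in \emph{NeurIPS}, 2020. arXiv:2006.05487.

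\bibitem{nonconvex}
L.~F.~O. Chamon, S.~Paternain, M.~Calvo-Fullana, and A.~Ribeiro, ``Constrained learning with non-convex losses,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~3, pp.~1739--1760, 2023.

\bibitem{equality}
A.~Barthakur and L.~F.~O. Chamon, ``Learning with statistical equality constraints,'' in \emph{NeurIPS}, 2025. arXiv:2511.14320.

\bibitem{universal}
H.~Rahimi, S.~Pougkakiotis, and D.~Kalogerias, ``Constrained learning with universally learnable concept classes,'' arXiv:2608.08414, 2026.

\bibitem{boyd}
S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}, Cambridge University Press, 2004.

\bibitem{agarwal}
A.~Agarwal, A.~Beygelzimer, M.~Dud\'{\i}k, J.~Langford, and H.~Wallach, ``A reductions approach to fair classification,'' in \emph{ICML}, 2018.

\bibitem{cotter}
A.~Cotter, H.~Jiang, and K.~Sridharan, ``Two-player games for efficient non-convex constrained optimization,'' in \emph{ALT}, 2019.

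\bibitem{rigollet}
P.~Rigollet and X.~Tong, ``Neyman--Pearson classification, convexity and stochastic constraints,'' \emph{J. Mach. Learn. Res.}, vol.~12, 2011. arXiv:1102.5750.

\bibitem{oliveira}
R.~I. Oliveira and P.~Thompson, ``Sample average approximation with heavier tails I: non-asymptotic bounds with weak assumptions and stochastic constraints,'' arXiv:1705.00822, 2017.

\bibitem{elenter}
J.~Elenter, L.~F.~O. Chamon, and A.~Ribeiro, ``Near-optimal solutions of constrained learning problems,'' in \emph{ICLR}, 2024. arXiv:2403.11844.

\bibitem{everywhere}
I.~Boero, I.~Hounie, L.~F.~O. Chamon, and A.~Ribeiro, ``Everywhere learning: Artificial intelligence with pointwise constraints,'' arXiv:2606.01557, 2026.

\bibitem{mcdiarmid}
C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, pp.~148--188.

\bibitem{devroye}
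L.~Devroye and G.~Lugosi, \emph{Combinatorial Methods in Density Estimation}, Springer, 2001.

\bibitem{sauer}
N.~Sauer, ``On the density of families of sets,'' \emph{J. Combin. Theory Ser. A}, vol.~13, pp.~145--147, 1972.

\end{thebibliography}

\end{document}
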